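\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{}
\renewcommand{\theassumption}{A\arabic{assumption}}

\renewcommand{\P}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\p}{\mathsf{p}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bQ}{\mathbf{Q}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{An Anderson--Rubin test for U-statistics with unknown degeneracy, and causal mediation with two weak instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With one instrument for an exposure and another for a mediator, complier direct and indirect effects can be identified despite unobserved confounding. These effects are ratios of products, so Wald intervals lose their justification when either instrument is weak or when both links of the mediated path are close to zero. We treat these failures as one problem, that of testing the mean of a U-statistic whose degeneracy is unknown. We give a test for this problem that has no tuning parameter and uses the usual normal critical value. For independent and identically distributed data and kernels of any fixed order, we prove that its asymptotic level is at most nominal, uniformly over all kernels and distributions satisfying a Lyapunov condition. It is asymptotically equivalent to the Wald test when the linear term dominates. We apply it to double complier interventional effects in which the mediator is drawn from covariate-matched compliers. Under boundedness, nondegenerate noise, a growing number of matches and rate conditions on the nuisance estimators, the resulting confidence sets are uniformly asymptotically valid at every strength of the two instruments. With consistent regressions they are efficient at fixed regular distributions.
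\end{abstract}

\section{Introduction}

Randomizing an offer of treatment does not randomize the treatment received, nor the mediators through which it acts. Instrumental variables (IVs) can address both sources of confounding. \citet{FH} identified direct and indirect effects using separate instruments for the exposure and the mediator. \citet{RWD} allowed the instruments to be related, introduced interventional effects among the \emph{double compliers} who respond to both, and proposed ratios of cross-fitted one-step estimators with Wald intervals.

Their analysis of the Moving to Opportunity housing experiment shows why inference is difficult here. The estimated joint first stage was $0.104$, and the estimated double complier indirect effect was $0.007$, with a confidence interval that included zero. They also report that their estimators deteriorate in small samples, and point to the combination of mediation and complier estimation as the reason.

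Two distinct irregularities are involved. First, a small first stage invalidates the normal approximation to a ratio \citep{Dufour}. For a total effect, the remedy of \citet{AR} is to clear the denominator and test that a mean is zero. Second, an indirect effect is a product, and its influence function vanishes when both factors do \citep{DX}. Clearing denominators in a mediation effect leaves an equation of the form $ac-\theta bd=0$, whose natural estimator is a U-statistic. Depending on nuisance parameters that cannot be estimated precisely enough, its limit may be normal, a Gaussian quadratic form, or anything in between. Conditioning the mediator distribution on covariates turns the products into inner products of functions.

Several literatures address parts of this problem. \citet{vGvG} and \citet{MC} test the hypothesis that a product is zero. \citet{Andrews18} gives two-step identification-robust confidence sets that involve a chosen coverage distortion, and \citet{PLB} adapt them to Mendelian randomization with several exposures. For a nonlinear restriction on a finite-dimensional parameter, \citet{AM} enlarge the critical value according to the curvature of the null. \citet{KSS} use this for quadratic forms, given a number of dominant eigenvalues. The closest recent work is that of \citet{BN}, who obtain uniformly valid minimum distance intervals under first-order degeneracy. They justify the usual critical value in two dimensions under conditions on the null curve, and otherwise use a bootstrap critical value.

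For general U-statistics \citep{Hoeffding}, the bootstrap must be adapted to the order of degeneracy \citep{AG}. In the related setting of two-way arrays, \citet{Menzel} shows that the limit law cannot be estimated uniformly consistently, and gives a conservative bootstrap. \citet{SDL} test polynomial constraints at singular points with incomplete U-statistics, whose subsampling adds variance at regular points.

In sum, we know of no test for U-statistics of general order that is uniformly valid across all forms of degeneracy, loses nothing at regular points, and needs no pretest or tuning. We construct one. It reweights the observations within a Euclidean ball, in the spirit of empirical likelihood \citep{WDB,Owen}, and replaces powers of the critical value by Gaussian moments. Our main result, Theorem~\ref{thm:main}, proves its uniform asymptotic validity for i.i.d.\ data under a Lyapunov condition alone. The proof never estimates or identifies the limit law.

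Section 2 gives notation and the causal model, and Section 3 defines and identifies the effects. Section 4 presents the test and the confidence sets. Section 5 works through an example, and Section 6 concludes. Proofs are in the Supplementary Materials.

\section{Notation and structural causal model}

\subsection{Related instruments for $Z$ and $M$}

We observe $n$ i.i.d.\ copies of $O=(W,A,Z,L,M,Y)$. Here $W$ contains baseline covariates, $A$ is a binary instrument for the binary exposure $Z$, $L$ is a binary instrument for the binary mediator $M$, and $Y$ is a bounded outcome. The structural causal model (SCM) is
\begin{gather*}
A=f_A(W,U_A),\qquad Z=f_Z(W,A,U),\qquad L=f_L(W,Z,U_L),\\
M=f_M(W,Z,L,U),\qquad Y=f_Y(W,Z,M,U).
\end{gather*}
The unobserved $U$ may confound $Z$, $M$ and $Y$ in any way. The instruments are related through $Z$, and $A$ has no direct effect on $L$. We write $Z_a$, $L_z$, $M_{z,l}$ and $Y_{z,m}$ for counterfactuals and put $M_z=M_{z,L_z}$. The instrument mechanisms are $\g(a\mid w)$ and $\p(l\mid z,w)$.

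\subsection{General notation}

A prime denotes an independent copy, $|\cdot|$ is the Euclidean norm or the cardinality of a set, and $\|\cdot\|_q$ is the $L_q$ norm. The variable $\zeta$ is standard normal, with distribution function $\Phi$. We fix $\alpha\in(0,1)$ and put $c_\alpha=\Phi^{-1}(1-\alpha/2)$.

For a polynomial $Q$ on $\R^n$, let $Q_k$ be its homogeneous part of degree $k$ and $\|Q\|$ the Euclidean norm of its coefficients. Let $m_k(s)=\E(\zeta+s)^k$, so that $m_0=1$, $m_1=s$, $m_2=s^2+1$ and $m_3=s^3+3s$. Define
\begin{equation}\label{eq:range}
\begin{aligned}
Q^{[s]}(u)&=\E\,Q\{(\zeta+s)u\}=\sum_k m_k(s)Q_k(u),\\
\RR(Q)&=\{Q^{[s]}(u):|u|\le1,\ |s|\le c_\alpha\}.
\end{aligned}
\end{equation}
The set $\RR(Q)$ is a compact interval containing $Q(0)$.

\section{Definition and identification of (in)direct effects}

An interventional effect assigns to one person a mediator value drawn from other people. The data say nothing about $M_1$ among those who never take the exposure, so we draw from exposure compliers. Let $K(w,w')\ge0$ be a symmetric measure of covariate similarity chosen by the analyst. With $C_Z=Z_1-Z_0$ and $C_M=M_{1,1}-M_{1,0}$, give a recipient and an independent donor the weight
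\[
\omega=K(W,W')\,C_ZC_M\,C_Z'.
\]
The matched double complier interventional indirect and direct effects are
\[
\psi_{I}=\frac{\E\{\omega(Y_{1,M_1'}-Y_{1,M_0'})\}}{\E\omega},\qquad
\psi_{D}=\frac{\E\{\omega(Y_{1,M_0'}-Y_{0,M_0'})\}}{\E\omega}.
\]
If $K\equiv1$, these are averages over all double compliers, with marginal draws. If $W$ is discrete and $K$ indicates that $W=W'$, they are weighted averages of stratum-specific effects, with draws conditional on $W$. A Gaussian kernel gives approximate matching on continuous covariates. These estimands adapt those of \citet{RWD}, from which they differ in the donor population and the weights.

For a variable $X$ and bounded working regressions $\mu_X$ and $\nu_X$, define the usual augmented contrasts
\begin{align*}
\Delta_A(X)&=\frac{2A-1}{\g(A\mid W)}\{X-\mu_X(A,W)\}+\mu_X(1,W)-\mu_X(0,W),\\
\Delta_L(X)&=\frac{2L-1}{\p(L\mid Z,W)}\{X-\nu_X(L,Z,A,W)\}+\nu_X(1,Z,A,W)-\nu_X(0,Z,A,W),
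\end{align*}
and $\Delta_{AL}(X)=\Delta_A\{\Delta_L(X)\}$. The regressions are \emph{correct} if they equal the conditional means of $X$ given their arguments. The score vectors for the two effects are
\begin{align*}
\psi_I:\quad D&=\big(\Delta_A(M),\ \Delta_A(Z),\ \Delta_{AL}(ZY),\ \Delta_{AL}(ZM)\big),\\
\psi_D:\quad D&=\big(\Delta_A\{(Z-1)M\},\ \Delta_A(Z),\ \Delta_{AL}(Y),\ \Delta_{AL}(ZM),\ \Delta_{AL}\{(M-1)Y\}\big).
\end{align*}
Let $h_\theta(O,O')$ be the symmetrization in $(O,O')$ of
\begin{equation}\label{eq:kernel}
K(W,W')\,\{D_3D_1'+D_5D_2'-\theta D_4D_2'\},
\end{equation}
where the term in $D_5$ is omitted for $\psi_I$.

\begin{theorem}\label{thm:id}
Consider the following assumptions.
\begin{assumption}[Exclusion and exchangeability]\label{a:scm}
The SCM holds, and $U_A$, $U_L$ and $U$ are mutually independent given $W$.
\end{assumption}
\begin{assumption}[Monotonicity and common mediator compliance]
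Almost surely, $C_Z\ge0$ and $M_{0,1}-M_{0,0}=C_M\ge0$.
\end{assumption}
\begin{assumption}[Positivity]\label{a:pos}
The mechanisms $\g$ and $\p$ are bounded away from zero, $K$ is bounded, and $\E\omega>0$.
\end{assumption}
Under these assumptions, for either effect $\psi$ and any working regressions,
\[
\E h_\theta(O,O')=(\psi-\theta)\,\E\omega .
\]
\end{theorem}

Theorem~\ref{thm:id} is a routine application of the complier argument of \citet{AIR} and the double differencing of \citet{Blackwell}. Its purpose is to turn $\psi=\theta$ into the hypothesis that a U-statistic has mean zero.

\section{Estimation}

\subsection{A test for U-statistics with unknown degeneracy}

In this subsection $O_1,\dots,O_n$ are i.i.d.\ on an arbitrary space, and $h$ is a symmetric kernel of order $d\le n$ with $\E|h|^3<\infty$ and mean $\lambda$. Define the reweighted U-statistic
\[
T(u)=\binom nd^{-1}\sum_{|I|=d}h(O_I)\prod_{i\in I}(1+u_i),\qquad u\in\R^n,
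\]
where $I$ ranges over subsets of $\{1,\dots,n\}$. The test is
\begin{equation}\label{eq:test}
\text{reject the hypothesis }\lambda=0\quad\text{if and only if}\quad 0\notin\RR(T).
\end{equation}
For $d=1$ it rejects when $|\sum_ih(O_i)|>c_\alpha\{\sum_ih(O_i)^2\}^{1/2}$. This is the heteroskedasticity-robust Anderson--Rubin test.

Write the Hoeffding decomposition as $h(o_1,\dots,o_d)=\lambda+\sum_{J\ne\emptyset}h_{|J|}(o_J)$, where each $h_j$ has mean zero in each argument. Let $\sigma^2=\Var T(0)$. If $\sigma=\lambda=0$ the test never rejects, so we take $\sigma>0$ and define the Lyapunov ratio
\[
\rho=\frac{1}{\sqrt n\,\sigma^3}\sum_{j=1}^d n^{-3j/2}\,\E|h_j|^3 .
\]
For $d=1$ this is the ratio in the Berry--Esseen theorem. In general, $\sigma^2$ is within constant factors of $\sum_jn^{-j}\|h_j\|_2^2$. Hence $\rho=O(n^{-1/2})$ whenever the nonzero components have bounded ratios $\|h_j\|_3/\|h_j\|_2$, whatever their relative sizes.

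\begin{theorem}\label{thm:main}
Fix $d$ and $\alpha$. Let the sample space, the distribution and the kernel depend on $n$ in any way.
\begin{enumerate}[(i)]
\item \emph{(Validity.)} If $\lambda=0$ and $\rho\to0$, then $\limsup_n\P\{0\notin\RR(T)\}\le\alpha$. More strongly,
\begin{equation}\label{eq:margin}
\lim_{\gamma\downarrow0}\ \liminf_{n}\ \P\{[-\gamma\sigma,\gamma\sigma]\subset\RR(T)\}\ge1-\alpha .
\end{equation}
\item \emph{(Power.)} There are $C$ and $n_0$, depending only on $(d,\alpha)$, such that $\P\{0\in\RR(T)\}\le C\sigma^2/\lambda^2$ whenever $\lambda\ne0$ and $n\ge n_0$.
\item \emph{(No loss in the regular case.)} If $\rho\to0$, $\lambda=O(\sigma)$ and $d^2\|h_1\|_2^2/(n\sigma^2)\to1$, then the endpoints of $\RR(T)$ are $T(0)\pm c_\alpha\sigma+o_\P(\sigma)$.
\end{enumerate}
\end{theorem}

Because (i) holds along every sequence, it is uniform over any class on which $\rho$ tends to zero uniformly. It places no condition on the order of degeneracy or on the spectrum of the kernel, and $T(0)/\sigma$ need not converge in distribution. By (ii), the test detects departures on the scale of the standard deviation of the U-statistic, whether that is $n^{-1/2}$, $n^{-d/2}$ or something else.

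The proof has two main steps. We first attach Gaussian multipliers to the unknown Hoeffding components. For this artificial statistic, a localization argument shows that the test has level at most $\alpha$ for every $n$. We then transfer the result to the actual statistic. The obstacle is that $\RR$ optimizes over $n$ coordinates, so an invariance principle does not apply to it directly. We show that $\RR$ is a continuous function, uniformly in $n$, of a probability law on $\R^{d+1}$, and apply the invariance principle to that law.

For $d=2$ the test is computed below from one eigendecomposition. For larger $d$ one may replace $\RR(T)$ by the explicit interval
\[
T(0)\pm\sum_{k=1}^d m_k(c_\alpha)\|T_k\| .
\]
This contains $\RR(T)$, so (i) still holds, and the proofs of (ii) and (iii) apply to it unchanged.

\begin{corollary}[Polynomial hypotheses in any dimension]\label{cor:poly}
Let $X_1,\dots,X_n$ be i.i.d.\ in $\R^p$ with mean $x$, and suppose that
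\[
\|a^\top(X-x)\|_3\le\kappa\,\|a^\top(X-x)\|_2<\infty\qquad\text{for all }a\in\R^p .
\]
Let $f$ be a polynomial of degree at most $d$, and let $h$ be the symmetric kernel of order $d$, affine in each argument, with $h(y,\dots,y)=f(y)$. For fixed $(d,\kappa)$, the test \eqref{eq:test} of $f(x)=0$ has asymptotic level at most $\alpha$, uniformly over $p$, $f$ and the distribution of $X$.
\end{corollary}

Here $p$ may exceed $n$, the unknown covariance may be singular, and $x$ may be at or near any singularity of $\{f=0\}$. The corollary covers a product of $d$ Wald ratios, which arises along a chain of instrumented mediators. By Cramer's rule it also covers a single coefficient in a just-identified linear IV model with $d$ regressors.

\subsection{Confidence sets with instruments for $Z$ and $M$}

We estimate $\g$, $\p$ and the regressions by cross-fitting \citep{DML}, applied to pairs as in \citet{ET}. The confidence set $\mathcal C$ is computed in the following steps.
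\begin{enumerate}
\item Split the sample into a fixed number, at least three, of folds. For each pair $i\ne j$, evaluate \eqref{eq:kernel} with scores $\hat D$ whose nuisance functions were fitted outside the folds containing $i$ and $j$.
\item Let $H_\theta$ be the symmetric matrix with entries $\hat h_\theta(O_i,O_j)/\{n(n-1)\}$ and zero diagonal. The point estimate $\hat\psi$ solves the linear equation $\one^\top H_\theta\one=0$.
\item Compute the minimum and maximum over $|u|\le1$ of
\begin{equation}\label{eq:trs}
\one^\top H_\theta\one+2c_\alpha\one^\top H_\theta u+(1+c_\alpha^2)\,u^\top H_\theta u .
\end{equation}
\item Include $\theta$ in $\mathcal C$ if zero lies between the two values.
\end{enumerate}
Step 3 consists of two trust-region problems, which are solved globally from the eigendecomposition of $H_\theta$. It suffices to use $s=c_\alpha$ in \eqref{eq:range}. Indeed, replacing $(s,u)$ by $(c_\alpha,\pm u\{(1+s^2)/(1+c_\alpha^2)\}^{1/2})$ preserves the quadratic term and does not reduce the size of the linear term.

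\begin{theorem}\label{thm:med}
Let $\psi$ be either effect. Let the SCM and $K$ depend on $n$, and assume \ref{a:scm}--\ref{a:pos} and the following, with constants that do not depend on $n$.
\begin{assumption}[Bounded, nondegenerate scores]\label{a:score}
Almost surely, $|D|\le C$ and the smallest eigenvalue of $\Var(D\mid W)$ is at least $c>0$.
\end{assumption}
\begin{assumption}[Enough matches]\label{a:K}
The kernel $K$ is positive semidefinite, $0\le K\le1$, and $n\,\E K(W,W')^2\to\infty$.
\end{assumption}
\begin{assumption}[Nuisance estimation]\label{a:rate}
For each fitted score function, $\|\hat D-D\|_\infty=o_\P(1)$ and $\|\E(\hat D-D\mid W)\|_2=o_\P(n^{-1/2})$, where the fit is held fixed in the expectation.
\end{assumption}
\begin{enumerate}[(i)]
\item With no lower bound on $\E\omega$ or on the effects, $\liminf_n\P(\psi\in\mathcal C)\ge1-\alpha$.
\item Suppose also that the SCM, $K$ and $D$ are fixed, and let $\varphi(O)=2\,\E\{h_\psi(O,O')\mid O\}/\E\omega$. Then $\mathcal C$ is an interval with probability tending to one. If $\varphi\ne0$, its endpoints are
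\[
\hat\psi\pm c_\alpha\|\varphi\|_2/\sqrt n+o_\P(n^{-1/2}).
\]
If $\varphi=0$, its length is $O_\P(n^{-1})$. When the regressions are correct, $\varphi$ is the efficient influence function in the nonparametric model.
\end{enumerate}
\end{theorem}

Assumption \ref{a:score} concerns noise and permits arbitrarily weak instruments. For binary $Y$ and uniformly bounded regressions, it holds if every cell of $(A,Z,L,M,Y)$ has conditional probability bounded away from zero. Under exact matching, \ref{a:K} says that the expected number of matches per person grows, however many strata there are.

The conditional bias in \ref{a:rate} is zero when $\g$ and $\p$ are known by design. Otherwise, with correct limiting regressions and fitted mechanisms bounded away from zero, it is bounded by the usual products of mechanism and regression errors. Rates $o_\P(n^{-1/4})$ in $L_4$ then suffice for that part of the assumption.

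\section{Analytic illustration}

The simplest nearly degenerate problem shows what the test does. Let $X_i\sim N(\mu/\sqrt n,1)$ with $\mu\ge0$, and take $h=X_1X_2-\mu^2/n$, so that the null hypothesis is true. Put $G=n^{-1/2}\sum_iX_i\sim N(\mu,1)$ and $v=n^{-1/2}\sum_iX_iu_i$. Uniformly over $|u|\le1$ and $|s|\le c_\alpha$,
\[
nT^{[s]}(u)=(G+sv)^2+v^2-1-\mu^2+o_\P(1),
\]
and the range of $v$ tends to $[-1,1]$. The numbers below are limiting probabilities for $\alpha=0.05$.

The Wald test with the jackknife standard error rejects when $|G^2-1-\mu^2|>2c_\alpha|G|$. At $\mu=0$ this has probability $0.19$. Ordinary reweighting, which uses $s^2$ in place of $m_2(s)$, rejects when $\big||G|-(1+\mu^2)^{1/2}\big|>c_\alpha$. At $\mu=3$ this has probability $0.053$, so the Gaussian moments cannot simply be dropped.

Our test accepts whenever $\big||G|-\mu\big|\le c_\alpha$, and for $\mu\ge1/c_\alpha$ this is exactly its acceptance region. For those $\mu$ it recovers the likelihood ratio test, without being told that the kernel has rank one.

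\section{Conclusion}

We gave a test for the mean of a U-statistic that is uniformly asymptotically valid under a Lyapunov condition and agrees with the Wald test in the regular case. Under \ref{a:scm}--\ref{a:rate}, it gives confidence sets for matched double complier effects that allow weak instruments, vanishing mediation paths and data-adaptive nuisance estimation at the same time.

The guarantees are asymptotic. We give no rate for the coverage error and have not studied finite-sample performance by simulation. The test can be conservative at degenerate points, and the confidence set can be unbounded when an instrument is weak. With continuous covariates, the target is the effect at the chosen $K$; inference for its limit as the bandwidth shrinks would also require control of smoothing bias.

\newpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}\large\textbf{Supplementary Materials}\end{center}

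\section{Proof of Theorem~\ref{thm:id}}

For $X=q(Z,M,Y)$ let $X^{z,l}=q(z,M_{z,l},Y_{z,M_{z,l}})$. Given $(W,A,U)$, the exposure is determined and $L$ has law $\p(\cdot\mid Z,W)$. Hence $\E\{\Delta_L(X)\mid W,A,U\}=X^{Z,1}-X^{Z,0}$ for any $\nu_X$. Given $(W,U,U_L)$, the instrument $A$ has law $\g(\cdot\mid W)$. It follows that
\begin{align*}
\E\{\Delta_A(X)\mid W\}&=\E\{C_Z(X^{1,L_1}-X^{0,L_0})\mid W\},\\
\E\{\Delta_{AL}(X)\mid W\}&=\E\{C_Z(X^{1,1}-X^{1,0}-X^{0,1}+X^{0,0})\mid W\}.
\end{align*}
For $X=Z$, $M$ and $(Z-1)M$, the first contrast equals $1$, $M_1-M_0$ and $M_0$. For $X=ZM$, $ZY$, $Y$ and $(M-1)Y$, the second equals $C_M$ times, respectively,
\[
1,\qquad Y_{1,1}-Y_{1,0},\qquad Y_{1,1}-Y_{1,0}-Y_{0,1}+Y_{0,0},\qquad Y_{1,0}-Y_{0,0}.
\]
The theorem follows from the independence of recipient and donor and the identities
\begin{align*}
Y_{1,M_1'}-Y_{1,M_0'}&=(Y_{1,1}-Y_{1,0})(M_1'-M_0'),\\
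Y_{1,M_0'}-Y_{0,M_0'}&=(Y_{1,1}-Y_{1,0}-Y_{0,1}+Y_{0,0})M_0'+Y_{1,0}-Y_{0,0}.
\end{align*}

\section{Three lemmas on Gaussian polynomials}

Let $\xi$ be a standard normal vector and write $u_S=\prod_{i\in S}u_i$. A polynomial is multilinear if it has the form $Q(u)=\sum_Sq_Su_S$. In that case $\|Q\|^2=\E Q(\xi)^2$, and the Cauchy--Schwarz inequality gives $|Q_k(u)|\le\|Q_k\||u|^k$. For degree at most $d$ we therefore have
\begin{equation}\label{eq:coef}
\sup_{|u|\le1,\,|s|\le c_\alpha}|Q^{[s]}(u)|\le C_{d,\alpha}\|Q\| .
\end{equation}
Define the margin
\[
\Gamma(Q)=\min\{\max\RR(Q),\,-\min\RR(Q)\}.
\]
For $\gamma\ge0$, we have $\Gamma(Q)\ge\gamma$ exactly when $[-\gamma,\gamma]\subset\RR(Q)$.

\subsection{Localization}

The first lemma rests on the idea of splitting a measure into one-dimensional pieces while preserving a constraint. This idea comes from stochastic localization \citep{Eldan}, in particular from its uses by \citet{Klartag} and \citet{EKZ}. We give a direct proof by a maximum principle.

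\begin{lemma}\label{lem:needle}
Let $F$ be a polynomial on $\R^n$ with $\E F(\xi)=0$, and let $c>0$. Let $\mathcal A$ be the set of $y$ such that $\E F\{y+(\zeta+s)u\}=0$ for some $|u|\le1$ and $|s|\le c$. Then $\P(\xi\in\mathcal A)\ge\P(|\zeta|\le c)$.
\end{lemma}

\begin{proof}
The set $\mathcal A$ is closed. It therefore suffices to show that $\E f(\xi)\le\P(|\zeta|>c)$ for every smooth $f:\R^n\to[0,1]$ with compact support disjoint from $\mathcal A$. For $G\in\{f,F\}$ put $G_\Sigma(x)=\E G(x+\Sigma^{1/2}\xi)$. By compactness there is $\eta>0$ such that
\begin{equation}\label{eq:eta}
|F_{uu^\top}(y+su)|\ge\eta\qquad\text{for all }y\in\operatorname{supp}f,\ |u|\le1,\ |s|\le c .
\end{equation}
For $\varepsilon>0$ consider
\[
\Psi(x,\Sigma)=f_\Sigma(x)-\varepsilon^{-1}F_\Sigma(x)^2-\varepsilon(|x|^2+2\tr\Sigma),\qquad x\in\R^n,\ 0\preceq\Sigma\preceq I .
\]
This function is continuous and tends to $-\infty$ as $|x|\to\infty$, so it has a maximizer $(x,\Sigma)$.

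We claim that $\Sigma$ has rank at most one. Otherwise the range of $\Sigma$ contains a unit vector $v$ orthogonal to $\nabla F_\Sigma(x)$, and $\Sigma_t=\Sigma-t^2vv^\top$ is admissible for small $t$. Since $G_\Sigma(x)=\E G_{\Sigma_t}(x+t\zeta v)$, Taylor expansion gives
\begin{align*}
G_\Sigma(x)&=G_{\Sigma_t}(x)+\tfrac12t^2\partial_v^2G_{\Sigma_t}(x)+O(|t|^3),\\
\partial_vG_\Sigma(x)&=\partial_vG_{\Sigma_t}(x)+O(t^2).
\end{align*}
Expanding $G_{\Sigma_t}(x+tv)$ and substituting, we obtain
\[
G_{\Sigma_t}(x+tv)=G_\Sigma(x)+t\,\partial_vG_\Sigma(x)+O(|t|^3).
\]
The linear term vanishes for $G=F$. For $G=f$ it cancels on averaging over $\pm t$. Thus
\[
\tfrac12\{\Psi(x+tv,\Sigma_t)+\Psi(x-tv,\Sigma_t)\}=\Psi(x,\Sigma)+\varepsilon t^2+O(|t|^3),
\]
which contradicts maximality.

Hence $\Sigma=uu^\top$ with $|u|\le1$. The inequality $\Psi(x,\Sigma)\ge\Psi(0,I)=\E f(\xi)-2\varepsilon n$ gives
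\[
\E f(\xi)\le\E f(x+\zeta u)+2\varepsilon n,\qquad F_\Sigma(x)^2\le\varepsilon(1+2\varepsilon n).
\]
For small $\varepsilon$ we have $|F_\Sigma(x)|<\eta$. By \eqref{eq:eta}, $f(x+\zeta u)=0$ whenever $|\zeta|\le c$. Therefore $\E f(\xi)\le\P(|\zeta|>c)+2\varepsilon n$, and we let $\varepsilon\downarrow0$.
\end{proof}

\subsection{Acceptance holds with a margin}

\begin{lemma}\label{lem:strict}
Let $0<c<c_\alpha$. There is $b>0$, depending only on $(d,c,\alpha)$, with the following property. If $Q$ has degree at most $d$ and $Q^{[s_0]}(u)=0$ for some $|u|\le1$ and $|s_0|\le c$, then $\Gamma(Q)\ge b|Q(0)|$.
\end{lemma}

\begin{proof}
The univariate polynomial $q(t)=Q(tu)$ satisfies $\RR(q)\subset\RR(Q)$, $\|q\|\ge|Q(0)|$ and $\E q(\zeta+s_0)=0$. The polynomials of degree at most $d$ and norm one that satisfy this last equation for some $|s_0|\le c$ form a compact set. Since $\Gamma$ is continuous and positively homogeneous, it suffices to show that $\Gamma(q)>0$ on that set.

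Let $p(x,\tau)=\E q(x+\sqrt\tau\zeta)=\exp(\tau\partial_x^2/2)q(x)$. The polynomial $p(\cdot,1)$ is nonzero and vanishes at $s_0$. So $p(s_0+x,1)=\beta x^k+O(x^{k+1})$ for some $\beta\ne0$ and $k\ge1$. Applying $\exp(-\varepsilon^2\partial_x^2/2)$ gives, for fixed $x$,
\[
p(s_0+\varepsilon x,1-\varepsilon^2)=\beta\varepsilon^k\mathrm{He}_k(x)+O(\varepsilon^{k+1}),
\]
where the Hermite polynomial $\mathrm{He}_k$ takes both signs. The left side equals $q^{[s]}(t)$ with $t=(1-\varepsilon^2)^{1/2}$ and $s=(s_0+\varepsilon x)/t$, and $|s|\le c_\alpha$ for small $\varepsilon$. Hence $\RR(q)$ contains numbers of both signs.
\end{proof}

\subsection{The margin depends continuously on a law}

For a multilinear $Q$ of degree at most $d$, put $\bQ=(Q_0,\dots,Q_d)$ and let $\mathcal L(Q)$ be the law of $\bQ(\xi)$ on $\R^{d+1}$. The second moment of this law is $\|Q\|^2$. The next proof adapts the isoperimetric approach to large deviations for Gaussian chaos \citep{Ledoux}.

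\begin{lemma}\label{lem:cont}
For all $R,\varepsilon>0$ there is $\delta>0$, depending only on $(d,\alpha,R,\varepsilon)$, with the following property. Let $Q$ and $\tilde Q$ be multilinear of degree at most $d$ and norm at most $R$, in any numbers of variables. If the Prokhorov distance between $\mathcal L(Q)$ and $\mathcal L(\tilde Q)$ is less than $\delta$, then $|\Gamma(Q)-\Gamma(\tilde Q)|\le\varepsilon$.
\end{lemma}

\begin{proof}
Let $\mathcal S(Q)=\{\bQ(u):|u|\le1\}$. By \eqref{eq:range}, $\Gamma(Q)$ is a Lipschitz function of $\mathcal S(Q)$ in the Hausdorff distance, so it suffices to compare these sets. Constants $C$ depend only on $(d,R)$.

Put $N(y)^2=\sum_k\sum_S\{\partial_SQ_k(y)\}^2$, where $\partial_S=\prod_{i\in S}\partial_i$. Then $\E N(\xi)^2=\sum_k2^k\|Q_k\|^2\le2^dR^2$. So the closed set $B=\{N^2\le2^{d+1}R^2\}$ has Gaussian measure at least $1/2$. For $t\ge1$ let $\Lambda_t=\operatorname{diag}(1,t^{-1},\dots,t^{-d})$. The expansion $Q_k(y+tu)=\sum_St^{|S|}\partial_SQ_k(y)u_S$ gives
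\begin{equation}\label{eq:scale}
|\Lambda_t\bQ(y+tu)-\bQ(u)|\le C/t\qquad\text{for }y\in B,\ |u|\le2 .
\end{equation}

For $|u|\le1$, the Neyman--Pearson lemma gives $\P(\xi\in B+tu)\ge\Phi(-t)$. Therefore
\begin{equation}\label{eq:lower}
\P\{|\Lambda_t\bQ(\xi)-\bQ(u)|\le C/t\}\ge\Phi(-t).
\end{equation}
The Gaussian isoperimetric inequality \citep{Borell} states that $\P\{\operatorname{dist}(\xi,B)>r\}\le\Phi(-r)$ for $r>0$ and any Borel set $B$ of measure at least $1/2$. Take $r=t+1$. If $|u|\le1+1/t$, homogeneity puts $\bQ(u)$ within $C/t$ of $\mathcal S(Q)$. So \eqref{eq:scale} gives
\begin{equation}\label{eq:upper}
\P\big[\operatorname{dist}\{\Lambda_t\bQ(\xi),\mathcal S(Q)\}>C/t\big]\le\Phi(-t-1).
\end{equation}

Now let $\delta<\Phi(-t)-\Phi(-t-1)$ and $|u|\le1$. Since $\Lambda_t$ is a contraction, \eqref{eq:lower} shows that $\Lambda_t\tilde{\bQ}(\xi)$ is within $C/t+\delta$ of $\bQ(u)$ with probability greater than $\Phi(-t-1)$. By \eqref{eq:upper} for $\tilde Q$, on part of this event it is also within $C/t$ of $\mathcal S(\tilde Q)$. Thus $\bQ(u)$ is within $2C/t+\delta$ of $\mathcal S(\tilde Q)$. The same holds with $Q$ and $\tilde Q$ exchanged. Choose $t$ large and then $\delta$ small.
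\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:poly}}

Rescale $h$ so that $\sigma=1$. Write $h_J=h_{|J|}(O_J)$. These variables are orthogonal for distinct sets $J$. Let $r_j=\binom dj/\binom nj$ for $j\le d$ and $r_j=0$ for $j>d$. This is the fraction of $d$-subsets that contain a given $j$-subset, and it is of order $n^{-j}$ for $j\le d$. Define the random multilinear polynomials
\[
F(y)=\sum_{1\le|J|\le d}r_{|J|}h_J\,y_J,\qquad Q^{y}(u)=F(y+u).
\]
Then $T(0)=\lambda+F(\one)$ and $\sum_Jr_{|J|}^2\E h_J^2=1$. For $\xi$ independent of the data, $F(\xi)$ is an infeasible version of the multiplier bootstrap of \citet{DM}. Orthogonality gives
\begin{equation}\label{eq:tight}
\E\|Q^{\one}\|^2=\E\|Q^{\xi}\|^2=\sum_J2^{|J|}r_{|J|}^2\E h_J^2\le2^d .
\end{equation}

\subsection{Two approximations}

The coefficient of $u_S$ in $T$ is $\lambda r_{|S|}+\sum_{J\ne\emptyset}r_{|S\cup J|}h_J$. Its coefficient in $Q^{\one}$ is $\sum_{J\supset S,\,J\ne\emptyset}r_{|J|}h_J$. For $|J|=j$,
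\[
\sum_{S\not\subset J}r_{|S\cup J|}^2\le2^j\sum_{k\ge1}n^kr_{j+k}^2\le Cn^{-2j-1}.
\]
Using this for every $J$, including $J=\emptyset$, we obtain
\begin{equation}\label{eq:TF}
\E\|T-\lambda-Q^{\one}\|^2\le C(1+\lambda^2)/n .
\end{equation}

Next, the U-statistic with kernel $h_j^2$ is an average of means of $\lfloor n/j\rfloor$ i.i.d.\ terms. Independent centered variables satisfy $\E|\sum_iV_i|^{3/2}\le2\sum_i\E|V_i|^{3/2}$ \citep{vBE}. Hence
\begin{equation}\label{eq:lln}
\E\Big|\sum_{|J|=j}r_j^2(h_J^2-\E h_J^2)\Big|\le Cn^{-j}n^{-1/3}\|h_j\|_3^2\le C\rho^{2/3}.
\end{equation}
In particular, $\|F\|\to1$ in probability when $\rho\to0$.

\subsection{Proof of part (i)}

\emph{Step 1: the Gaussian base point.} Fix a small $\eta>0$ and choose $0<c<c_\alpha$ with $\P(|\zeta|\le c)\ge1-\alpha-\eta$. Given the data, $F(\xi)$ has mean zero, because $F$ is multilinear with no constant term. Lemmas~\ref{lem:needle} and~\ref{lem:strict} give
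\[
\P\{\Gamma(Q^\xi)\ge b|F(\xi)|\}\ge1-\alpha-\eta .
\]
By \citet{CW}, every nonzero polynomial $G$ of degree at most $d$ satisfies $\P\{|G(\xi)|\le t\|G(\xi)\|_2\}\le Cdt^{1/d}$, with $C$ universal. Apply this to $F$ given the data, and use $\|F\|\to1$. We find $\gamma>0$ such that
\begin{equation}\label{eq:gauss}
\liminf_n\P\{\Gamma(Q^\xi)\ge3\gamma\}\ge1-\alpha-2\eta .
\end{equation}

\emph{Step 2: changing the base point.} We use Lindeberg replacement, as in the invariance principle of \citet{MOO}. Fix $\ell$, let $\xi^1,\dots,\xi^\ell$ be further independent standard normal vectors, and put
\[
V(y)=\big(F(y+k\xi^a)\big)_{1\le a\le\ell,\ 0\le k\le d}.
\]
We claim that, for $f$ bounded with three bounded derivatives,
\begin{equation}\label{eq:lind}
|\E f\{V(\one)\}-\E f\{V(\xi)\}|\le C_{f,\ell,d}\,\rho .
\end{equation}

Replace the coordinates of $\one$ by those of $\xi$ one at a time. At step $i$, write $V(y)=V^0+V^1$, where $V^0$ involves no variable with index $i$ and
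\[
V^1_{a,k}=(y_i+k\xi_i^a)\,\partial_iF(y+k\xi^a).
\]
Condition on all variables with indices other than $i$. The second factor then depends only on $O_i$ and has mean zero. The first factor is independent of $O_i$, and
\[
\E(y_i+k\xi_i^a)(y_i+k'\xi_i^{a'})=1+kk'\,1\{a=a'\}
\]
both for $y_i=1$ and for $y_i=\xi_i$. So the first two conditional moments of $V^1$ are unchanged by the replacement. By Taylor's theorem, the error at step $i$ is at most $C\max_{a,k}\E|\partial_iF(y+k\xi^a)|^3$.

Put $\pi=y+k\xi^a$. Its coordinates are independent of each other and of the data, and have bounded third moments. We have
\[
\partial_iF(\pi)=\sum_{j=1}^dr_j\sum_{J\ni i,\,|J|=j}h_J\,\pi_{J\setminus\{i\}} .
\]
Martingale differences satisfy $\|\sum_me_m\|_3^2\le C\sum_m\|e_m\|_3^2$, by the Burkholder and Minkowski inequalities. Grouping the inner sum by the largest index of $J\setminus\{i\}$ produces martingale differences. The same is true within each group for the next largest index, and so on. After $j-1$ applications, the inner sum has $L_3$ norm at most $Cn^{(j-1)/2}\|h_j\|_3$. Therefore
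\[
\E|\partial_iF(\pi)|^3\le Cn^{-3/2}\sum_jn^{-3j/2}\E|h_j|^3=C\rho/n .
\]
Summing over $i$ proves \eqref{eq:lind}.

\emph{Step 3: transferring the margin.} Regard $\mathcal L(Q^{\one})$ and $\mathcal L(Q^\xi)$ as random elements of the space of probability measures on $\R^{d+1}$, with the Prokhorov metric. The measures with second moment at most $R^2$ form a compact set. So both sequences are tight, by \eqref{eq:tight}.

By polynomial interpolation in $k$, the homogeneous parts of $Q^y$ evaluated at $\xi^a$ are fixed linear functions of $V(y)$. The vectors $\xi^a$ are independent given the data and $y$. Hence \eqref{eq:lind} implies
\[
\E\prod_{a=1}^\ell\int f_a\,d\mathcal L(Q^{\one})-\E\prod_{a=1}^\ell\int f_a\,d\mathcal L(Q^{\xi})\longrightarrow0
\]
for every $\ell$ and all smooth compactly supported $f_1,\dots,f_\ell$. These mixed moments determine the distribution of a random probability measure. Every subsequence thus has a further subsequence along which the two random measures have the same limit in distribution. By Strassen's theorem, they can be coupled so that their distance tends to zero in probability.

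By Lemma~\ref{lem:cont}, $\Gamma(Q)$ is a function of $\mathcal L(Q)$, and this function is uniformly continuous where the second moment is bounded. With \eqref{eq:tight}, this shows that the difference of the two margins tends to zero in probability under the coupling. So \eqref{eq:gauss} gives
\[
\liminf_n\P\{\Gamma(Q^{\one})\ge2\gamma\}\ge1-\alpha-2\eta .
\]
Finally, $\Gamma(T)-\Gamma(Q^{\one})=o_\P(1)$ by \eqref{eq:coef} and \eqref{eq:TF}. Thus $\liminf_n\P\{\Gamma(T)\ge\gamma\}\ge1-\alpha-2\eta$. As $\eta$ is arbitrary, \eqref{eq:margin} follows. \qed

\subsection{Proof of parts (ii) and (iii)}

Let $T^\circ$ be the reweighted U-statistic with kernel $h-\lambda$. By \eqref{eq:tight} and \eqref{eq:TF}, $\E\|T^\circ\|^2\le C$. Also, deterministically,
\[
\|T-\lambda-T^\circ\|^2=\lambda^2\sum_{S\ne\emptyset}r_{|S|}^2\le C\lambda^2/n .
\]
If $0\in\RR(T)$, then \eqref{eq:coef} gives $|\lambda|(1-Cn^{-1/2})\le C\|T^\circ\|$. Markov's inequality proves (ii).

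Under the conditions of (iii), the terms with $|J|\ge2$ contribute $o(1)$ to \eqref{eq:tight}. Together with \eqref{eq:TF}, this shows that $T(u)$ differs from $T(0)+r_1\sum_ih_1(O_i)u_i$ by a polynomial of norm $o_\P(1)$. The range of this affine function has endpoints
\[
T(0)\pm c_\alpha\Big\{r_1^2\sum_ih_1(O_i)^2\Big\}^{1/2},
\]
and the term in braces tends to one in probability by \eqref{eq:lln}. \qed

\subsection{Proof of Corollary~\ref{cor:poly}}

Since $h$ is affine in each argument, $\E h=f(x)$, and $h_j$ is linear in each of $X_1-x,\dots,X_j-x$. Apply the moment assumption in the first argument, and then Minkowski's integral inequality:
\[
\|h_j\|_3\le\kappa\,\big\|\,\|h_j\|_{L_2(X_1)}\big\|_{L_3(X_2,\dots,X_j)}
\le\kappa\,\big\|\,\|h_j\|_{L_3(X_2,\dots,X_j)}\big\|_{L_2(X_1)} .
\]
By induction $\|h_j\|_3\le\kappa^j\|h_j\|_2$. So $\rho\le C\kappa^{3d}n^{-1/2}$, and Theorem~\ref{thm:main}(i) applies. \qed

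\section{Proof of Theorem~\ref{thm:med}}

For every $\theta$, the kernel has the form $h=K(W,W')D^\top\Omega D'$ with $\Omega$ symmetric and nonzero. The test is invariant to scale, so we take $\Omega$ to have Frobenius norm one. Put
\[
\bar k=\E K(W,W')^2,\qquad x(w)=\E(D\mid W=w),\qquad v=\mathcal K(\Omega x),
\]
where $(\mathcal Kf)(w)=\E\{K(w,W')f(W')\}$. The operator $\mathcal K$ has norm at most $\bar k^{1/2}$ on $L_2$. The bounds in the next two subsections hold for every such $\Omega$.

\subsection{The Lyapunov condition}

We have $h_1=D^\top v(W)-\lambda$. Conditioning on $W$ and using \ref{a:score} gives $\|h_1\|_2^2\ge c\|v\|_2^2$. The function
\[
\tilde h=K(W,W')\{D-x(W)\}^\top\Omega\{D'-x(W')\}
\]
has mean zero in each argument, and $\E h_2\tilde h=\E h\tilde h=\|\tilde h\|_2^2$. Hence $\|h_2\|_2^2\ge\|\tilde h\|_2^2\ge c^2\bar k$. It follows that
\begin{equation}\label{eq:sig}
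\sqrt n\,\|v\|_2+\bar k^{1/2}\le Cn\sigma .
\end{equation}

Since $K$ is positive semidefinite, the Cauchy--Schwarz inequality gives
\[
(\mathcal Kf)(w)^2\le K(w,w)\,\E\{f(W)(\mathcal Kf)(W)\}\le\|f\|_2\|\mathcal Kf\|_2 .
\]
Applied to the components of $\Omega x$, this yields $\|v\|_\infty^2\le C\|v\|_2$. Boundedness gives $\E|h_1|^3\le C\|v\|_\infty\|v\|_2^2$ and $\E|h_2|^3\le C\bar k$. Moreover, \eqref{eq:sig} implies $(n\bar k)^{1/4}\|v\|_2^{1/2}\le Cn\sigma$. Combining these bounds,
\[
\rho\le C\frac{\|v\|_\infty}{n\sigma}+\frac{C}{(n\bar k)^{1/2}}\le\frac{C}{(n\bar k)^{1/4}}+\frac{C}{(n\bar k)^{1/2}},
\]
which tends to zero by \ref{a:K}.

\subsection{Estimated nuisance functions}

Let $\hat T$ be the cross-fitted version of $T$. Fix a pair of folds, possibly equal, and condition on the data outside them. Let $e=\hat h-h$ be the error in the kernel, and put
\[
\bar e(o)=\E e(o,O'),\qquad \delta(w)=\E(\hat D-D\mid W=w),\qquad \epsilon=\|\hat D-D\|_\infty .
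\]
Computing second moments of the constant, linear and quadratic coefficients shows that this pair of folds contributes to $\hat T-T$ a polynomial with expected squared norm at most
\[
C\{(\E e)^2+n^{-1}\|\bar e\|_2^2+n^{-2}\|e\|_2^2\}.
\]
We have $\E e=2\E(\delta^\top v)+\E(\delta^\top\Omega\mathcal K\delta)$ and $\bar e=(\hat D-D)^\top v+\hat D^\top\Omega\mathcal K\delta$. So, when $\epsilon\le1$,
\begin{gather*}
|\E e|\le2\|\delta\|_2\|v\|_2+\bar k^{1/2}\|\delta\|_2^2,\\
\|\bar e\|_2\le\epsilon\|v\|_2+C\bar k^{1/2}\|\delta\|_2,\qquad
\|e\|_2\le C\epsilon\bar k^{1/2}.
\end{gather*}
By \ref{a:rate} and \eqref{eq:sig}, each of $|\E e|$, $n^{-1/2}\|\bar e\|_2$ and $n^{-1}\|e\|_2$ is $o_\P(\sigma)$. There are finitely many pairs of folds, so $\|\hat T-T\|=o_\P(\sigma)$.

At $\theta=\psi$ we have $\lambda=0$ by Theorem~\ref{thm:id}. Part (i) now follows from \eqref{eq:margin} and \eqref{eq:coef}.

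\subsection{Behavior at a fixed distribution}

Return to the unnormalized kernels. Write $\hat T_\theta=\hat T_\psi-(\theta-\psi)\hat B$, where $\hat B$ is the cross-fitted reweighted U-statistic for the symmetrization of $KD_4D_2'$. The preceding bounds give $\hat B^{[s]}(u)=\E\omega+O_\P(n^{-1/2})$, uniformly over $|u|\le1$ and $|s|\le c_\alpha$. With probability tending to one, therefore,
\[
\mathcal C=\big\{\psi+\hat T_\psi^{[s]}(u)/\hat B^{[s]}(u):|u|\le1,\ |s|\le c_\alpha\big\}.
\]
This is an interval, and $u=0$ gives $\hat\psi$.

If $\varphi\ne0$, then $\sqrt n\,\sigma\to\|\varphi\|_2\E\omega$ for the kernel $h_\psi$, and Theorem~\ref{thm:main}(iii) gives the endpoints. If $\varphi=0$, then $\sigma=O(n^{-1})$ and $\|\hat T_\psi\|=O_\P(n^{-1})$, which gives the length.

Finally, define $x$ in the nonparametric model by its sequential regressions. With correct regressions, $v(W)^\top D-\E(v^\top x)$ is the usual efficient influence function of $\E\{v(W)^\top x(W)\}$ for fixed bounded $v$. By the product rule, that of $\E\{K(W,W')x(W)^\top\Omega x(W')\}$ is $2h_1$. The quotient rule then gives $\varphi$. \qed

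\subsection{The sufficient condition for \ref{a:score}}

Fix $W$, and suppose that a linear combination of the components of $D$ is constant over all cells. Changing $Y$, first at $M=1$ and then at $M=0$, eliminates the components that involve $Y$. Changing $M$, first at $Z=0$ and then at $Z=1$, eliminates $D_1$ and $D_4$. Changing $Z$ eliminates $D_2$. So $\Var(D\mid W)$ is nonsingular. Its smallest eigenvalue is continuous in the finitely many cell probabilities and regression values, and these range over a compact set.

\end{document}
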